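# Undersampling is Instance Optimal up to a Factor of Two Among Shift-Unbiased Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undersampling discards data, and in return its predictions are unaffected by how the test population is divided into a majority and a minority group. We ask how much of this waste is necessary. Define the *shift bias* of an algorithm as the largest change in its prediction probabilities that the division can cause. We show that an algorithm with $n$ minority samples, $N$ majority samples and zero shift bias is matched on every distribution, up to a factor of two in excess risk, by a single learner with $\lceil 4nN/(n+N)\rceil\le 4n$ i.i.d. test samples. Undersampling supplies about $2n$ such samples. If a bias $\delta\ge e^{-n}$ is tolerated, then unlimited majority data is worth at most $O(n^2/\log(1/\delta))$ test samples. Neither result assumes anything about smoothness, dimension or overlap. We construct algorithms showing that the first sample size is asymptotically exact and that the second is tight up to a constant.

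## 1 Introduction

Training data often contains many samples from one group and few from another, although both groups matter equally at test time. A simple remedy is to undersample the majority [KM97], and on several benchmarks this is about as accurate as more elaborate methods [IAPL22].

Chatterji, Haque and Hashimoto [CHH22] explain this through minimax lower bounds for Lipschitz models. Under label shift, undersampling attains the minimax rate. Under group-covariate shift they prove the same when the two groups have little overlap. Such a result cannot extend to every overlap: if the groups are identical, it is better to pool all the samples.

Pooling, however, lets the majority decide what is learned. As [CHH22] observe, the undersampled data follows the test distribution, so the shift cannot bias the resulting classifier. They present this protection and the discarded data as the benefit and the cost of undersampling. We ask whether one forces the other:

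> *How much can an algorithm learn from the excess majority samples without letting the shift influence its predictions?*

To make this precise, we compare an algorithm's predictions with those it would make if both groups were drawn from the test distribution. The largest difference in probability is its *shift bias*. We then measure the algorithm by the number of i.i.d. test samples that an ordinary learner needs in order to match it on all distributions at once.

**Our contributions.** With $n$ minority and $N\ge n$ majority samples, the answer is as follows.

| Shift bias | Equivalent number of test samples | Never exceeded | Attained |
|---|---|---|---|
| $0$ | $(1+o(1))\,4nN/(n+N)$ | Theorem 4.1 | Theorem 5.1 |
| $\delta$, with $N$ large | $\Theta(n^2/\log(1/\delta))$ | Theorem 4.2 | Theorem 5.2 |

The first row says that doubling the minority sample and undersampling is as good, up to a constant factor in excess risk, as any unbiased use of the majority. This holds instance by instance, including when the two groups coincide. It is enough for the algorithm to be unbiased within the Lipschitz group-covariate model of [CHH22].

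The second row gives the whole trade-off between bias and sample size. It moves from linear in $n$, when the bias is exponentially small, to quadratic, when the bias is a small constant.

## 2 Related work

The closest work is [CHH22], whose sampling model we use. Xia and Klusowski [XK26] give upper bounds for undersampling and for several oversampling methods. The transfer learning literature determines the minimax value of source data under conditions that relate it to the target [KM18, HK19]. These results concern specified algorithms or the worst case over a specified model. Ours restrict only the shift bias, and apply to each distribution separately.

The number $4nN/(n+N)$ is Kish's effective sample size for the importance-weighted mean [Kis65]. Effective sample sizes appear in upper bounds for importance weighting [CMM10] and in minimax bounds for learning from biased sources [HSK26]. Theorem 4.1 shows that this number also limits nonlinear algorithms on individual instances. Its proof builds on the theory of unbiased estimation [Hal46, Hoe48], and is related to Bhattacharyya's higher-order variance bounds [Bha46].

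The learner in Theorem 4.2 is a generalized jackknife [SGO71]; see [JH20] for the connection between jackknife bias and polynomial approximation. Our jackknife weights may be exponentially large in the order, so the main task is to control the variance.

A quadratic overhead is familiar from comparing sampling with and without replacement [DF80]. Blanc and Valiant [BV24] prove a simulation theorem with polynomial overhead between two other sampling models, namely adaptive and oblivious contamination. Dughmi and Pour [DP26] use a uniformity test to certify a learner tailored to one marginal, and obtain a nearly quadratic separation. Theorem 5.2 exploits the same gap between testing and learning, through the high-confidence test of [DGPP17].

## 3 Setting

### 3.1 Problem setup

Samples are pairs $z=(x,y)\in[0,1]\times\{-1,1\}$. The training set $S$ consists of $N$ independent samples from a majority distribution $P$ and $n\le N$ from a minority distribution $Q$. Group membership is known. The test distribution is
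$$T=\tfrac12(P+Q),\qquad \eta(x)=T(y=1\mid x).$$

An algorithm $\mathcal A$ is described by the probability $a(x;S)$ that it predicts $1$ at $x$, which we take to be jointly measurable. Put
$$f_x(P,Q)=\mathbb E_{S\sim P^N\times Q^n}\,a(x;S).$$
Its expected test error minus the Bayes error is
$$\mathcal E(\mathcal A;P,Q)=\int|2\eta(x)-1|\cdot\big|f_x(P,Q)-\mathbf 1\{\eta(x)\ge \tfrac12\}\big|\,dT.\tag{1}$$
An *$m$-sample learner* $\mathcal B$ receives $m$ i.i.d. samples from $T$. Its excess risk is denoted by $\mathcal E(\mathcal B;T)$.

As in [CHH22], $\mathcal P_{\mathsf{GS}}(\tau)$ is the class of pairs $(P,Q)$ that have densities, share a $1$-Lipschitz conditional probability $\eta$, and have overlap $1-\mathrm{TV}(P,Q)\ge\tau$. The letters $c,C$ denote positive absolute constants.

### 3.2 Shift bias and undersampling

The *shift bias* of $\mathcal A$ on a class $\mathcal P$ of pairs is
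$$\sup_{(P,Q)\in\mathcal P}\ \sup_x\ \big|f_x(P,Q)-f_x(T,T)\big|.$$
When no class is named, $\mathcal P$ contains all pairs.

We use the following form of undersampling. Suppose that at least $n'$ samples are available in each group. Toss $m$ fair coins, and repeat all the tosses if either side comes up more than $n'$ times. For each coin take an unused sample from the indicated group, and give these $m$ samples to a learner $\mathcal B$.

For $m\le n'$ the samples are exactly i.i.d. from $T$, and the shift bias is zero. For $m\le(2-\epsilon)n'$ the bias tends to zero as $n'$ grows. If $n'\ge m/2+\sqrt m$, the tosses succeed with probability at least $3/4$ by Chebyshev's inequality. The excess risk is then at most $\frac43\mathcal E(\mathcal B;T)$ on every pair.

## 4 Lower bounds on the excess risk

In this section we bound the excess risk of an algorithm from below by that of one i.i.d. learner. The learner depends on the algorithm but not on the distributions.

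### 4.1 Lower bounds with zero shift bias

Let $n_{\mathsf{eff}}=4nN/(n+N)$, so that $2n\le n_{\mathsf{eff}}<4n$.

**Theorem 4.1.** *Suppose that $\mathcal A$ has zero shift bias. For every integer $m\ge n_{\mathsf{eff}}$ there is an $m$-sample learner $\mathcal B$ such that, for all $(P,Q)$,*
$$\mathcal E(\mathcal A;P,Q)\ \ge\ \Big(1-\frac{n_{\mathsf{eff}}}{2m}\Big)\,\mathcal E(\mathcal B;T).$$
*If the bias is only known to vanish on $\mathcal P_{\mathsf{GS}}(\tau)$ for some $\tau<1$, the same conclusion holds for all pairs with densities.*

The proof is in Appendix B.1. Take $m=4n$ and apply Section 3.2. Undersampling with $\lceil 2n+2\sqrt n\rceil$ samples per group then has at most $8/3$ times the excess risk of $\mathcal A$, on every pair and for every $N$.

It also follows that every i.i.d. minimax lower bound with $4n$ samples applies to unbiased algorithms, up to a factor of two. This includes parametric models in which the majority data alone would identify the Bayes classifier.

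### 4.2 Lower bounds with small shift bias

**Theorem 4.2.** *Let $e^{-n}\le\delta\le1/2$, and suppose that $\mathcal A$ has shift bias at most $\delta$. There is a learner $\mathcal B$ with at most $Cn^2/\log(1/\delta)$ samples such that, for all $(P,Q)$,*
$$\mathcal E(\mathcal A;P,Q)\ \ge\ \tfrac13\,\mathcal E(\mathcal B;T)-C\delta .$$

The proof is in Appendix C.1. This theorem and the first part of Theorem 4.1 hold, with the same proofs, on any measurable feature space.

To see why $N$ does not appear, let $\hat T$ be the empirical distribution of many more than $n^2$ samples. With $n$ draws an algorithm cannot tell $\hat T$ from $T$. Small bias then lets us exchange the groups:
$$f_x(T,T)\approx\mathbb E f_x(T,\hat T)\approx\mathbb E f_x(\hat T,T).$$
The last quantity can be simulated, because $\hat T$ supplies as many majority samples as we like. With fewer than $n^2$ samples, the draws from $\hat T$ contain repetitions. We remove their effect by extrapolation of order $\log(1/\delta)$.

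In the worst case over the Lipschitz model, even a constant bias does not improve the rate. The following is a short adaptation of the lower bound in [CHH22], proved in Appendix C.2.

**Proposition 4.3.** *If $\mathcal A$ has shift bias at most $1/4$ on $\mathcal P_{\mathsf{GS}}(0)$, then*
$$\sup_{(P,Q)\in\mathcal P_{\mathsf{GS}}(1)}\mathcal E(\mathcal A;P,Q)\ge\frac1{256\,n^{1/3}}.$$

Binning the undersampled data attains this rate [CHH22, Theorem 5.2]. Among such algorithms it is therefore rate optimal at every overlap.

## 5 Upper bounds for algorithms that use the excess samples

We now show that the sample sizes in Theorems 4.1 and 4.2 cannot be reduced.

### 5.1 Upper bounds with zero shift bias

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$ and $\kappa>0$. For all sufficiently large $n$ and all $N\ge n$, there are an algorithm $\mathcal A$ with zero shift bias and two distributions $T_\pm$, with uniform features and constant $\eta$, such that every learner $\mathcal B$ with at most $(1-\epsilon)n_{\mathsf{eff}}$ samples satisfies*
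$$\max_\pm\mathcal E(\mathcal B;T_\pm)>\kappa\max_\pm\mathcal E(\mathcal A;T_\pm,T_\pm).$$

The proof is in Appendix B.2. When $N\gg n$, an exactly unbiased algorithm can thus extract twice the sample size that undersampling does. It imitates the importance-weighted mean label, with noise added to make the variance independent of the split.

### 5.2 Upper bounds with small shift bias

**Theorem 5.2.** *Let $e^{-cn}\le\delta\le1/4$ and $N\ge Cn^2\log n$. There are an algorithm $\mathcal A$ with shift bias at most $\delta$ and a finite family $\mathcal T$ of noiseless distributions with the following properties.*

1. *$\mathcal E(\mathcal A;P,Q)\le\delta$ whenever $(P+Q)/2\in\mathcal T$.*
2. *Every learner $\mathcal B$ with at most $cn^2/\log(1/\delta)$ samples has $\mathcal E(\mathcal B;T)\ge7/16$ for some $T\in\mathcal T$.*

The proof is in Appendix C.3. The algorithm uses the majority data to guess the test distribution, and the undersampled data to check the guess. Its bias is bounded on all pairs, including those whose mixture lies outside $\mathcal T$.

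## 6 Discussion

Most of the waste in undersampling is the cost of its insensitivity to the shift. Our results do not say that importance weighting or similar methods have small shift bias. They say that any method which learns much more than undersampling must be sensitive to the shift somewhere, and they quantify how sensitive.

The learners in Section 4 are not computationally efficient, and the constants in Theorem 4.2 are large. One could also ask only that the *test error* be insensitive to the shift. We have not determined the trade-off under that weaker requirement.

## Appendix A. Technical tools

### A.1 Hoeffding decompositions

Fix $T$ and write $(s)_j=s(s-1)\cdots(s-j+1)$. Norms and inner products are taken under products of $T$. A bounded symmetric function $\phi$ of $s$ samples has an orthogonal decomposition [Hoe48]
$$\phi=\sum_{I\subseteq[s]}\phi^{(|I|)}(z_I),$$
where $\phi^{(j)}$ is symmetric and *degenerate*, meaning that it integrates to zero in each argument. Integrating out some arguments of $\phi$ leaves the remaining components unchanged.

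Put $D_j\phi=(s)_j\phi^{(j)}$ for $j\le s$, and $D_j\phi=0$ otherwise. For bounded $u$ with $\int u\,dT=0$,
$$\mathbb E\phi^2=\sum_{j\le s}\frac{\|D_j\phi\|^2}{j!\,(s)_j},\qquad \int\phi\,d\big((1+u)T\big)^s=\sum_j\frac{\langle D_j\phi,u^{\otimes j}\rangle}{j!}.\tag{2}$$

For $m\ge s$, let $U_m\phi$ be the average of $\phi$ over all $s$-subsets of $m$ samples. A given $j$-subset lies in a fraction $(s)_j/(m)_j$ of them, so $D_jU_m\phi=D_j\phi$. For a sequence $h=(h_j)_{j=0}^m$ define
$$\|h\|_m^2=\sum_j\frac{\|h_j\|^2}{j!\,(m)_j}.$$
With $D\phi=(D_j\phi)_j$ we have $\|D\phi\|_m=\|U_m\phi\|$. Since $(s)_j/(m)_j\le(s/m)^j$, equation (2) gives, for any real numbers $\gamma_j$,
$$\big\|(\gamma_jD_j\phi)_j\big\|_m^2\ \le\ \max_{j\le s}\big[\gamma_j^2(s/m)^j\big]\cdot\mathbb E\phi^2.\tag{3}$$

### A.2 Rounding an estimate to a probability

For $0<\lambda\le1$, let $\chi_\lambda(u)$ be $(u-\lambda/4)/(1-\lambda/2)$ clipped to $[0,1]$. Then $1-\chi_\lambda(u)=\chi_\lambda(1-u)$. Also $\chi_1(u)\le2u^2$, because $2u-\frac12\le2u^2$. The next lemma is a form of Scarf's bound [Sca58].

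**Lemma A.1.** *If $\mathbb EU=F\in[0,1]$ and $\operatorname{Var}U\le\lambda F(1-F)$, then*
$$\mathbb E\chi_\lambda(U)\le\frac F{1-\lambda/2},\qquad 1-\mathbb E\chi_\lambda(U)\le\frac{1-F}{1-\lambda/2}.$$

**Proof.** For $R>0$ we have $v_+\le(v+R)^2/(4R)$. Taking $R=F+\lambda/4$ gives
$$\mathbb E(U-\lambda/4)_+\le\frac{\mathbb E(U+F)^2}{4F+\lambda}\le\frac{4F^2+\lambda F}{4F+\lambda}=F.$$
For the second bound, apply the first to $1-U$. ∎

### A.3 Extrapolation along a diagonal

Let $d\ge1$, let $M$ be a positive multiple of $2d$, and put
$$r_i=M+\frac{iM}{2d},\qquad\mathcal R=\{r_0,\dots,r_{2d}\},\qquad\Lambda=e^{7d}.$$
Let $(\alpha_r)_{r\in\mathcal R}$ be the weights for which $p(0)=\sum_r\alpha_rp(1/r)$ for all polynomials $p$ of degree at most $2d$. We set $1/\infty=0$.

**Lemma A.2.** *We have $\sum_r|\alpha_r|\le\Lambda$. Let $H$ map $\mathcal R\times(\mathcal R\cup\{\infty\})$ to a normed space. Suppose that there are vector-valued polynomials $q_r,p_{r'}$ of degree at most $d$ such that, for all $r,r'$,*
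$$\|H(r,r')-q_r(1/r')\|\le\epsilon,\qquad\|H(r,r')-p_{r'}(1/r)\|\le\epsilon.$$
*Then $\|\sum_r\alpha_rH(r,r)-p_\infty(0)\|\le5\Lambda^2\epsilon$.*

**Proof.** The nodes satisfy $|1/r_i-1/r_l|\ge|i-l|/(8dM)$. For $k\in\{d,2d\}$, consider the Lagrange basis on $1/r_0,\dots,1/r_k$. At every point of $[0,1/M]$, its absolute values sum to at most
$$\sum_{i=0}^k\frac{(8d)^k}{i!\,(k-i)!}=\frac{(16d)^k}{k!}\le\Lambda.$$
The case $k=2d$ proves the first claim.

Let $\ell_0,\dots,\ell_d$ be the basis for $k=d$, and put $\Pi(t,t')=\sum_{i\le d}\ell_i(t)q_{r_i}(t')$. For $t\in[0,1/M]$ and every $r'$,
$$\|\Pi(t,1/r')-p_{r'}(t)\|=\Big\|\sum_{i\le d}\ell_i(t)\big[q_{r_i}(1/r')-p_{r'}(1/r_i)\big]\Big\|\le2\Lambda\epsilon.$$
Hence $\|\Pi(0,0)-p_\infty(0)\|\le2\Lambda\epsilon$ and $\|\Pi(1/r,1/r)-H(r,r)\|\le3\Lambda\epsilon$. Finally, $\Pi(t,t)$ has degree at most $2d$, so $\Pi(0,0)=\sum_r\alpha_r\Pi(1/r,1/r)$. ∎

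## Appendix B. Proofs for zero shift bias

In the proofs of the lower bounds we fix the query $x$, omit it from the notation, and write $F(T)=f(T,T)$. All the constructions are measurable in $x$. By averaging, we may assume that $a$ is symmetric in the samples of each group.

### B.1 Proof of Theorem 4.1

We first show that unbiasedness within the Lipschitz model extends beyond it.

**Lemma B.1.** *If the shift bias vanishes on $\mathcal P_{\mathsf{GS}}(\tau)$ for some $\tau<1$, then it vanishes on all pairs with densities.*

**Proof.** Let $\Delta(P,Q)=f(P,Q)-F(\frac{P+Q}2)$. This function is continuous in total variation, and is a polynomial along any segment of pairs.

For $(P,Q)\in\mathcal P_{\mathsf{GS}}(0)$, the pair $(T+s(P-T),\,T+s(Q-T))$ lies in $\mathcal P_{\mathsf{GS}}(\tau)$ when $0\le s\le1-\tau$. Thus $\Delta$ vanishes along the whole segment, including at $s=1$. The same argument, applied to $\frac12+s(\eta-\frac12)$ with the marginals fixed, allows any Lipschitz constant. Approximation in $L^1$ then allows any shared measurable $\eta$.

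Now let $P,Q$ have arbitrary joint densities $p,q$, and let $\sigma_k(x)=\operatorname{sign}\sin(2^k\pi x)$. For every integrable function $g$ of finitely many samples and every nonempty set $I$ of its arguments,
$$\int g\prod_{i\in I}y_i\sigma_k(x_i)\longrightarrow0\qquad(k\to\infty).$$
Indeed, this holds for dyadic step functions, which are dense in $L^1$.

Let $P_k,Q_k$ have densities proportional to $(1+y\sigma_k(x))p$ and $(1+y\sigma_k(x))q$. By the display, the normalizing constants tend to one. Expanding the product densities then gives $\Delta(P_k,Q_k)\to\Delta(P,Q)$. Both $P_k$ and $Q_k$ have labels $y=\sigma_k(x)$, so $\Delta(P_k,Q_k)=0$. ∎

Next we record the inequality that produces the effective sample size.

**Lemma B.2.** *For $1\le j\le n$,*
$$c_j:=4^{-j}\sum_{i+l=j}\binom ji\frac1{(N)_i\,(n)_l}\ \ge\ \frac1{(n_{\mathsf{eff}})_j}.$$

**Proof.** Write $\nu=n_{\mathsf{eff}}$, $n_1=N$, $n_2=n$ and $w_g=\nu/(4n_g)$. Then $w_1+w_2=1$. Draw independent letters $g_0,\dots,g_{j-1}\in\{1,2\}$ with probabilities $w_1,w_2$, and put
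$$\xi_t=\#\{s<t:g_s=g_t\}/n_{g_t}\in[0,1).$$
Grouping the words by their numbers of ones and twos shows that
$$c_j=\nu^{-j}\,\mathbb E\prod_{t<j}(1-\xi_t)^{-1}.$$
The product is convex, and increasing in each $\xi_t$. Moreover,
$$\mathbb E\xi_t=t\sum_g\frac{w_g^2}{n_g}=\frac{4t}\nu(w_1^3+w_2^3)\ge\frac t\nu.$$
Jensen's inequality gives $c_j\ge\nu^{-j}\prod_{t<j}(1-t/\nu)^{-1}=1/(\nu)_j$. ∎

**Proof of Theorem 4.1.** Let $\mathcal D$ be the set of all distributions for the first claim, and the set of distributions with densities for the second. By hypothesis or by Lemma B.1,
$$f(P,Q)=F\big(\tfrac{P+Q}2\big)\qquad\text{for all }P,Q\in\mathcal D.\tag{4}$$

*An unbiased estimator.* Fix $P_0\in\mathcal D$, and extend $f$ to signed measures by the same integral. Writing $\delta_z$ for a point mass, define the bounded symmetric function
$$k(z_1,\dots,z_n)=\int a\;d\Big(P_0^N\times\prod_{i\le n}(2\delta_{z_i}-P_0)\Big).$$
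For $T\in\mathcal D$, the polynomial
$$s\mapsto f\big(P_0,\,P_0+s(T-P_0)\big)-F\big(P_0+\tfrac s2(T-P_0)\big)$$
vanishes on $[0,1]$, and hence at $s=2$. Therefore $\mathbb E_{T^n}k=f(P_0,2T-P_0)=F(T)$. The statistic $U=U_mk$ does not depend on $T$, and it is unbiased for $F(T)$.

*Its variance.* Fix $T$, and decompose $a$ with all $N+n$ samples drawn from $T$. Let $a^{(i,l)}$ be its component on $i$ majority and $l$ minority arguments. For centered $u,v$ of small supremum norm, (2) and (4) give
$$\sum_{i,l}\binom Ni\binom nl\big\langle a^{(i,l)},u^{\otimes i}\otimes v^{\otimes l}\big\rangle=\sum_j\frac{2^{-j}}{j!}\big\langle D_jk,(u+v)^{\otimes j}\big\rangle.$$
Compare the terms of degree $i$ in $u$ and degree $l$ in $v$. Both kernels are degenerate and symmetric within each group, so polarization yields
$$(N)_i\,(n)_l\,a^{(i,l)}=2^{-j}D_jk\qquad(j=i+l\le n).$$
By orthogonality and Lemma B.2,
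$$\operatorname{Var}a\ \ge\ \sum_{j=1}^n\frac{c_j\|D_jk\|^2}{j!}\ \ge\ \sum_{j=1}^n\frac{\|D_jk\|^2}{j!\,(n_{\mathsf{eff}})_j}.$$
Put $\lambda=n_{\mathsf{eff}}/m$. For $1\le j\le n$ we have $(n_{\mathsf{eff}})_j/(m)_j\le\lambda$. Since $a\in[0,1]$,
$$\operatorname{Var}U=\sum_{j=1}^n\frac{\|D_jk\|^2}{j!\,(m)_j}\le\lambda\operatorname{Var}a\le\lambda F(T)\big(1-F(T)\big).$$

*The learner.* Let $\mathcal B$ predict $1$ with probability $\chi_\lambda(U)$. By Lemma A.1 and (4), it predicts each label at $x$ with probability at most $(1-\lambda/2)^{-1}$ times that of $\mathcal A$. Equation (1) completes the proof. ∎

### B.2 Proof of Theorem 5.1

Let $G$ be standard normal, with distribution function $\Phi$. Choose $t>0$ so large that $\Phi(-t\sqrt{1-\epsilon})>3\kappa\,\Phi(-t)$. Next choose a real trigonometric polynomial $\psi(u)=\sum_\omega b_\omega e^{i\omega u}$, with values in a compact subinterval of $(0,1)$, such that
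$$\mathbb E\psi(G-t)<2\Phi(-t),\qquad1-\mathbb E\psi(G+t)<2\Phi(-t).$$
To obtain it, take a Fejér mean of a square wave with a long period, and shrink it slightly toward $1/2$. These choices are now fixed. All limits below are as $n\to\infty$, uniformly in $N\ge n$.

*The algorithm.* Form $K=\lfloor n^{7/8}\rfloor$ disjoint blocks, each with $N'=\lfloor N/K\rfloor$ majority and $n'=\lfloor n/K\rfloor$ minority samples. Let $Y_l$ and $Y_l'$ be the mean majority and minority labels in block $l$. Put
$$\hat\theta_l=\frac{Y_l+Y_l'}2,\qquad\hat v_l=\frac{1-Y_l^2}{4(N'-1)}+\frac{1-Y_l'^2}{4(n'-1)}.$$
Then $\hat v_l$ is unbiased for $\operatorname{Var}\hat\theta_l$. With $\theta=\mathbb E_Ty$, every pair $(P,Q)$ therefore satisfies $\mathbb E\hat\theta_l=\theta$ and $\mathbb E(\hat\theta_l^2-\hat v_l)=\theta^2$. Set
$$\beta=\frac{\sqrt{n_{\mathsf{eff}}}}K,\qquad v=K\beta^2\Big(\frac1{4(N'-1)}+\frac1{4(n'-1)}\Big).$$
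We have $v\to1$ and $K\beta^3=O(n^{-1/4})$. At every $x$, the algorithm uses the real number
$$a=\sum_\omega b_\omega e^{-\omega^2v/2}\prod_{l\le K}\Big(1+i\omega\beta\hat\theta_l-\tfrac12\omega^2\beta^2(\hat\theta_l^2-\hat v_l)\Big).$$

*This is a probability.* The $l$-th factor equals $\exp\big(i\omega\beta\hat\theta_l+\frac12\omega^2\beta^2\hat v_l+O(\beta^3)\big)$. Let $W=\beta\sum_l\hat\theta_l$ and $V=\beta^2\sum_l\hat v_l\in[0,v]$. Uniformly over all datasets,
$$a=\mathbb E_G\,\psi\big(W+\sqrt{v-V}\,G\big)+o(1).$$
Thus $a\in[0,1]$ for large $n$.

*Bias and risk.* By independence of the blocks,
$$f(P,Q)=\sum_\omega b_\omega e^{-\omega^2v/2}\big(1+i\omega\beta\theta-\tfrac12\omega^2\beta^2\theta^2\big)^K=\mathbb E\psi\big(G+\sqrt{n_{\mathsf{eff}}}\,\theta\big)+o(1).$$
The middle expression depends only on $T$, so the shift bias is exactly zero.

Let $T_\pm$ have uniform features and independent labels of mean $\pm t/\sqrt{n_{\mathsf{eff}}}$. For large $n$, the algorithm disagrees with the Bayes classifier with probability at most $2\Phi(-t)$ under either distribution. For a learner with at most $(1-\epsilon)n_{\mathsf{eff}}$ samples, the average of the two disagreement probabilities is at least $\Phi(-t\sqrt{1-\epsilon})-o(1)$. This follows from the Neyman–Pearson lemma and the central limit theorem. Each excess risk is $t/\sqrt{n_{\mathsf{eff}}}$ times the corresponding probability, which proves the theorem. ∎

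## Appendix C. Proofs for small shift bias

### C.1 Proof of Theorem 4.2

We begin with the law of repetitions. For a partition $\pi$ of $[n]$ into $b$ blocks and $0\le j\le b$, define
$$w_{\pi,j}(t)=t^{n-b}\prod_{0\le i<j}(1-it/2)\prod_{j\le i<b}(1-it).$$
If $n$ indices are drawn independently and uniformly from $[r]$, their pattern of equalities is $\pi$ with probability $(r)_b/r^n=w_{\pi,0}(1/r)$. Put $\gamma_{r,j}=(2r)_j/(r)_j$. For $r\ge n$,
$$\gamma_{r,j}\,w_{\pi,0}(1/r)=2^jw_{\pi,j}(1/r).\tag{5}$$
Below, $[t^l]$ extracts the coefficient of $t^l$.

**Lemma C.1.** *For every $l\ge0$, $\ \sum_\pi\max_j\big|[t^l]w_{\pi,j}\big|\le n^{2l}/l!$.*

**Proof.** The coefficients of $w_{\pi,j}$ are dominated in absolute value by those of $\bar w_\pi(t)=t^{n-b}\prod_{i<b}(1+it)$. Consider adding an element to a partition of $[i]$ with $b\le i$ blocks. Joining one of the $b$ blocks multiplies $\bar w$ by $t$, and opening a new block multiplies it by $1+bt$. These factors sum to $1+2bt$. By induction, $\sum_\pi\bar w_\pi$ is dominated coefficientwise by $\prod_{i<n}(1+2it)$, and hence by $e^{n^2t}$. ∎

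**Proof of Theorem 4.2.** Let $L=\log(1/\delta)\le n$ and $d=\lceil L/28\rceil\le n$. Let $M$ be the smallest multiple of $2d$ with $M\ge e^{30}n^2/d$, and put $m=64M$. Then $M\ge n$ and $m\le Cn^2/L$. We use $\mathcal R,\alpha_r,\Lambda$ from Appendix A.3. Our choices give
$$\Lambda^2\le e^{14}\delta^{-1/2},\qquad\sum_{l>d}\frac{(n^2/M)^l}{l!}\le\sum_{l>d}e^{-29l}\le\delta.\tag{6}$$

*The learner.* Write $\operatorname{emp}(z)$ for the empirical distribution of a list $z$. Define
$$\psi_r(z_1,\dots,z_{2r})=F\big(\operatorname{emp}(z_1,\dots,z_{2r})\big),\qquad J=\sum_{r\in\mathcal R}\alpha_r\,U_m\psi_r.$$
The learner predicts $1$ with probability $\chi_1(J)$. It does not depend on $T$, which we now fix for the analysis.

Let $\hat T_{r'}$ be the empirical distribution of $r'$ fresh samples from $T$, and let $\hat T_\infty=T$. For $r\in\mathcal R$ and $r'\in\mathcal R\cup\{\infty\}$ put
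$$\phi_{r,r'}(z_1,\dots,z_r)=\mathbb E\,F\big(\tfrac12\operatorname{emp}(z)+\tfrac12\hat T_{r'}\big).$$
For a symmetric function $\phi$ of $r$ samples, let $\Gamma_r\phi=(\gamma_{r,j}D_j\phi)_{j\le r}$, padded with zeros. We have $\gamma_{r,j}=\binom{2r}j/\binom rj\le(2e)^j$ and $4e^2r/m\le1$. By (3),
$$\|\Gamma_r\phi\|_m\le\|\phi\|.\tag{7}$$
We apply Lemma A.2 to $H(r,r')=\Gamma_r\phi_{r,r'}$ in the norm $\|\cdot\|_m$.

*The diagonal.* The function $\phi_{r,r}$ is obtained from $\psi_r$ by integrating out $r$ arguments. Hence $H(r,r)$ and $D\psi_r$ agree in all entries $j\le r$. Applying (3) to the remaining entries, with $2r/m\le1/16$, gives
$$\|D\psi_r-H(r,r)\|_m\le4^{-M}\le\delta.\tag{8}$$

*Dependence on $r'$.* Treat $\hat T_{r'}$ as the minority. By the bias bound, $\phi_{r,r'}$ is uniformly within $\delta$ of
$$\mathbb E f\big(\operatorname{emp}(z),\hat T_{r'}\big)=\sum_\pi w_{\pi,0}(1/r')\,\zeta_\pi(z).$$
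Here $\zeta_\pi(z)\in[0,1]$ is the mean of $a$ when the majority is drawn from $\operatorname{emp}(z)$ and the minority repeats one independent draw from $T$ on each block of $\pi$. It does not depend on $r'$. The formula also holds for $r'=\infty$.

By (7), $H(r,r')$ is within $\delta$ of the polynomial $\sum_\pi w_{\pi,0}(t)\,\Gamma_r\zeta_\pi$ evaluated at $t=1/r'$. By (7) and Lemma C.1, its $l$-th coefficient has norm at most $n^{2l}/l!$. Let $q_r$ be its truncation to degree $d$. Then (6) gives
$$\|H(r,r')-q_r(1/r')\|_m\le2\delta.$$

*Dependence on $r$.* Now treat $\hat T_{r'}$ as the majority. Let $k_{r'}(z_1,\dots,z_n)\in[0,1]$ be the mean of $a$ over $\hat T_{r'}$ and a majority sample drawn from it, with the minority sample fixed. For $\pi$ with $b$ blocks, identify the arguments within each block and symmetrize. This gives a function $k_{r',\pi}\in[0,1]$ of $b$ samples. By the bias bound, $\phi_{r,r'}$ is uniformly within $\delta$ of
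$$\mathbb E f\big(\hat T_{r'},\operatorname{emp}(z)\big)=\sum_\pi w_{\pi,0}(1/r)\,(U_rk_{r',\pi})(z).$$
Apply $\Gamma_r$, and use $D_jU_r=D_j$ together with (5) and (7). We find that $H(r,r')$ is within $\delta$ of the polynomial
$$\sum_\pi\big(w_{\pi,j}(t)\,2^jD_jk_{r',\pi}\big)_j$$
evaluated at $t=1/r$. Since $4b\le m$, inequality (3) and Lemma C.1 again bound its $l$-th coefficient by $n^{2l}/l!$. Its truncation $p_{r'}$ to degree $d$ therefore satisfies
$$\|H(r,r')-p_{r'}(1/r)\|_m\le2\delta.$$
At $t=0$ only the partition into singletons contributes. Thus $p_\infty(0)=h:=(2^jD_jk_\infty)_j$.

*Combining the estimates.* Lemma A.2, (8) and (6) give
$$\|DJ-h\|_m\le\Lambda\delta+10\Lambda^2\delta\le C\sqrt\delta.$$
The function $k_\infty$ takes values in $[0,1]$ and has mean $F=F(T)$. By (3), applied to $k_\infty$ and to $1-k_\infty$,
$$\|h\|_m^2\le F,\qquad\|D1-h\|_m^2\le1-F.$$
Therefore $\|J\|\le\sqrt F+C\sqrt\delta$ and $\|1-J\|\le\sqrt{1-F}+C\sqrt\delta$. Using $\chi_1(u)\le2u^2$ and $2(u+v)^2\le3u^2+6v^2$, and enlarging $C$, we obtain
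$$\mathbb E\chi_1(J)\le3F+C\delta,\qquad1-\mathbb E\chi_1(J)\le3(1-F)+C\delta.$$
Since $|F-f(P,Q)|\le\delta$, the theorem follows from (1). ∎

### C.2 Proof of Proposition 4.3

Divide $[0,1]$ into $K=2\lceil n^{1/3}\rceil$ equal bins. Let $\phi_j$ be the hat function of [CHH22] on bin $j$. It is $1$-Lipschitz, vanishes outside the bin, and satisfies $|\phi_j|\le1/(4K)$ and $\int|\phi_j|=1/(8K^2)$. For $v\in\{-1,1\}^K$, let $T_v$ have uniform features and $\eta_v=\frac12(1+\sum_jv_j\phi_j)$.

Suppose that $v$ and $v'$ differ only in coordinate $j$. Let $Q,Q'$ be $T_v,T_{v'}$ conditioned on the half of $[0,1]$ that contains bin $j$. Let $P$ be their common conditional distribution on the other half. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q\,\|\,Q')\le\frac2K\cdot\frac4{16K^2-1}\le\frac1{K^3}\le\frac1{8n}.$$
By Pinsker's inequality, $|f(P,Q)-f(P,Q')|\le1/4$. The bias bound then gives $|F(T_v)-F(T_{v'})|\le3/4$.

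Wherever $\phi_j(x)\ne0$, the two Bayes predictions differ. The probabilities of a non-Bayes prediction at $x$ under $(T_v,T_v)$ and $(T_{v'},T_{v'})$ therefore sum to at least $1/4$. Averaging (1) over $v$ gives
$$\max_v\mathcal E(\mathcal A;T_v,T_v)\ge\frac18\cdot\frac K{8K^2}\ge\frac1{256\,n^{1/3}}.\qquad∎$$

### C.3 Proof of Theorem 5.2

We use the following case of [DGPP17, Theorem 2]. For any known distribution on $k$ points, there is a test with $O\big(\sqrt{k\log(1/\delta')}+\log(1/\delta')\big)$ samples that accepts this distribution and rejects any distribution at total variation distance at least $1/8$, each with probability at least $1-\delta'$.

Let $L=\log(1/\delta)$, and let $q$ be the largest power of two not exceeding $c_1n^2/L$. Choose the absolute constant $c_1$ small, and then $c\le c_1/16$ small. We may then assume that $q\ge16$ and that $n$ samples suffice for the test with $k=q+1$ and $\delta'=\delta/2$.

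*The family.* Identify $\mathbb F_q^2$ with $\mathcal X_0\times\{-1,1\}$ for a finite set $\mathcal X_0\subset[0,1]$, by taking one fixed bit of the second coordinate as the label. For each polynomial $g$ over $\mathbb F_q$ of degree less than $q/8$, let $T_g$ be uniform on its graph $\mathsf G_g$. These distributions form $\mathcal T$. Each has a classifier $h_g$ with zero error, and two distinct graphs share fewer than $q/8$ points.

*Hardness for i.i.d. learners.* Draw $g$ uniformly. Its values at any $q/8$ distinct points are independent and uniform. Consider a learner with $m\le cn^2/L<q/8$ samples. With probability at least $7/8$, the first coordinate of the test point is absent from the sample. On this event the test label is a fair bit, given the sample and the test feature. The average error is thus at least $7/16$.

*The algorithm.*

1. Using $N-n$ majority samples, choose a polynomial $\hat g$ whose graph contains the most samples.
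2. Undersample the remaining data to obtain $n$ i.i.d. samples from $T$. Test whether $T=T_{\hat g}$, after merging all points outside $\mathsf G_{\hat g}$ into one. Merging preserves the distance to $T_{\hat g}$.
3. If the test accepts, return $h_{\hat g}$. Otherwise return the constant $-1$.

*Bias and risk.* Suppose first that $\mathrm{TV}(T,T_g)\ge1/8$ for all $g$. The test sample is independent of $\hat g$, so the test accepts with probability at most $\delta/2$. Hence $f_x(P,Q)\in[0,\delta/2]$ for every split of $T$.

Suppose instead that $\mathrm{TV}(T,T_g)<1/8$ for some $g$. Every split satisfies $P\le2T$. Therefore
$$P(\mathsf G_g)\ge\tfrac34,\qquad P(\mathsf G_{g'})\le2\big(\tfrac18+\tfrac18\big)=\tfrac12\quad\text{for }g'\ne g.$$
By Hoeffding's inequality and a union bound,
$$\mathbb P(\hat g\ne g)\le q^{q/8}e^{-(N-n)/32}\le\delta/2,$$
where we used $q\le n^2$ and $N\ge Cn^2\log n$. If $\hat g$ is replaced by $g$, the law of the output depends only on $T$. Both $f_x(P,Q)$ and $f_x(T,T)$ are thus within $\delta/2$ of the same number.

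In both cases the shift bias is at most $\delta$. Finally, if $T=T_g$, the algorithm returns $h_g$ with probability at least $1-\delta$. ∎

## References

- [Bha46] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- [BV24] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- [CHH22] N. S. Chatterji, S. Haque and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
- [CMM10] C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.
- [DF80] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- [DGPP17] I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Optimal identity testing with high probability. arXiv:1708.02728.
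- [DP26] S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
- [Hal46] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.
- [HK19] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- [HSK26] M. O. Harding, V. Singh and K. Kandasamy. Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894.
- [IAPL22] B. Y. Idrissi, M. Arjovsky, M. Pezeshki and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*, 2022.
- [JH20] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 2020.
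- [Kis65] L. Kish. *Survey Sampling*. Wiley, 1965.
- [KM18] S. Kpotufe and G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. *COLT*, 2018.
- [KM97] M. Kubat and S. Matwin. Addressing the curse of imbalanced training sets: one-sided selection. *ICML*, 1997.
- [Sca58] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- [SGO71] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 1971.
- [XK26] E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630.
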